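# How Often Should a Cloud Cache Be Resized? Tight Bounds and a Logarithmic Floor for Whole-Frame Leases

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how closely a leased cloud cache can approach the fluid lower bound in the restless bandit model of Xiong, Wang, Yan and Li. As in their model, every cache slot is paid for one whole frame, but we let leases start at $J$ evenly spaced instants per frame. We consider a fixed set of content classes with constant, known rates and bounded queues, each replicated $\rho$ times, whose fluid program has a unique solution with a positive lease. We show that the least long-run cost exceeds the fluid bound by $\Theta(\sqrt{\rho/J}+\log\rho)$, uniformly in $J$ and including $J=\infty$. Staggering the leases therefore reduces the gap from $\sqrt\rho$ to $\log\rho$ without shortening any lease, and no policy improves on this order. We also show that leasing on demand for the fluid-optimal caching rule loses $\Omega(\log^{3/2}\rho)$. The logarithmic lower bounds come from random matching in the plane. The upper bound comes from an online policy that balances expiry times at all scales.**

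## I. Introduction

A content provider that rents its cache from a cloud pays for storage and for the delay of its users. Xiong, Wang, Yan and Li [1] model this as a restless bandit [2] whose budget is itself a decision. Storage is leased one frame at a time, while the cached contents may change at every request. Their fluid Whittle index policy takes its lease from a linear program (LP), and their asymptotic optimality argument compares its cost with the LP value, up to $o(\rho)$ when each content is replicated $\rho$ times.

The LP value is exactly the optimal cost of a provider that can rent and release slots at any instant. The distance to it thus measures the price of committing to whole frames. In [1], however, two restrictions act together: each lease lasts a frame, and all leases start simultaneously. A provider billed by the hour can drop the second restriction and keep the first. Some leases are then always about to expire, so the cache can shrink as well as grow at short notice.

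One might expect such a provider to come within a constant of the LP value. The obstacle is that each purchase fixes an expiry one frame later. Following a random demand makes the expiry times cluster, and between clusters the cache cannot shrink. Spreading the expiry times out again requires deliberate departures from the demand.

In this paper, we determine the order of the resulting loss. We assume constant known rates, bounded queues, and an LP with a unique solution that leases a positive amount. Constants may depend on the content classes, the queue bound, the price and the frame length.

In Section IV, we prove that every policy that starts leases at $J$ evenly spaced instants per frame exceeds the LP value by $\Omega(\sqrt{\rho/J}+\log\rho)$. The case $J=1$ covers both the fluid Whittle index policy and the optimal policy of [1]. The logarithmic term remains when leases may start at any time. We also prove that a provider that follows the LP's caching rule exactly, buying slots as needed, loses $\Omega(\log^{3/2}\rho)$.

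In Section V, we construct an online policy with gap $O(\sqrt{\rho/J}+\log\rho)$. Hence the first lower bound is tight for every $J$, and leasing on demand is of strictly worse order than the optimum.

## II. Related Work

Our results draw on three areas, which we review before describing our approach.

**Cache Dimensioning.** The model and the LP are from [1]. Elastic caches have also been studied through time-to-live policies [3]. Fixed-term leases appear in the parking permit problem [4] and in cloud instance reservation [5], where the criterion is a competitive ratio against adversarial demand. Square-root losses for a fixed capacity are classical in queueing [6].

**Restless Multi-Armed Bandits.** For a given budget, asymptotic optimality goes back to Weber and Weiss [7]. In terms of total cost, the gap to the LP is $O(\sqrt\rho)$ under broad conditions [8]. Under non-degeneracy and stability conditions it is exponentially small [9], [10], and it is $O(1)$ for general weakly coupled processes [11]. Non-degeneracy requires a state in which the LP randomizes. No such state exists when the LP chooses the budget at a generic price. A square-root gap in a singular example is known [9], and our case $J=1$ is of that kind. We know of no earlier characterization of the gap under staggered leases.

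**Random Matching.** We use the lower bounds of Ajtai, Komlós and Tusnády [12] and of Shor [13]. The closest work in method is Kanoria's study of dynamic spatial matching [14]. For matching on a line, it obtains a logarithmic lower bound by treating time as a second dimension, and a polylogarithmic upper bound from a dyadic hierarchy of reserves. We borrow both ideas.

**Our Approach.** Our problem has no spatial coordinate, but the phase of a lease within the frame serves as one. The main difficulty is to match the lower bound with a single logarithm. For this we bound each imbalance relative to the local density of leases, and make corrections at different scales nearly orthogonal by using Alpert's wavelets [15]. We also use simulated arms, as in [8], and Gordin's martingale decomposition [16].

## III. Model and Problem Formulation

In this section, we describe the system, the fluid benchmark and the gap that we study.

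### A. System Model

There are $N$ classes with $\rho$ contents each. Time is measured in frames. Rates do not change between frames, and queues carry over.

**Requests.** Content $n$ has $S_n(t)\in\{0,\dots,S_{\max}\}$ outstanding requests, initially none. Requests arrive at rate $\lambda_n>0$ while $S_n<S_{\max}$. They depart at rate $\mu_nS_nA_n$, where $\mu_n>0$ and $A_n\in\{0,1\}$ indicates caching. The rates depend only on the class.

We realize these dynamics with independent Poisson clocks. Each content has an arrival clock and $S_{\max}$ delivery clocks of rate $\mu_n$. A ring of delivery clock $j$ removes a request if $A_n=1$ and $S_n\ge j$.

**Cache Dimensioning.** A slot bought at time $s$ is available during $[s,s+1)$. If $P(t)$ counts the slots bought up to time $t$, the cache size is
$$B(t)=P(t)-P(t-1).$$

**Content Caching.** At all times $\sum_nA_n(t)\le B(t)$.

**Policies.** A policy chooses $P$ and the actions without knowledge of the future, and may randomize. We let it observe all clocks, since it could simulate the rings that have no effect. The class $\Pi_J$ consists of the policies that buy only at multiples of $1/J$, and $\Pi_\infty$ has no such restriction. Every policy with a constant cache size, as in the per-frame problem of [1], lies in $\Pi_1$.

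### B. Fluid Benchmark

We normalize the latency weight to one and write $c>0$ for the price of a slot. Since the lease is a variable, the LP of [1] splits by class. For one content it minimizes $\sum_{s,a}(s+ca)x_s^a$ over probability vectors $x$ with
$$\lambda x_{s-1}=\mu s\,x_s^1\quad(1\le s\le S_{\max}),\qquad x_s:=x_s^0+x_s^1.\tag{1}$$

The threshold policy $A=\mathbb 1\{S>R\}$ has stationary law proportional to $(\lambda/\mu)^s/s!$ on $R\le s\le S_{\max}$. By (1), the sequence $x_s\,s!\,(\mu/\lambda)^s$ is nondecreasing. Hence every feasible point with $x_0^1=0$ is a mixture of threshold policies. Every optimal point has $x_0^1=0$.

**Assumption 1.** *Each class has a unique optimal threshold $R_n\in\{0,\dots,S_{\max}\}$, and $R_n<S_{\max}$ for at least one class.*

Equivalently, the LP has a unique solution and its lease $B^\star$ is positive. Uniqueness fails for only finitely many prices. We keep Assumption 1 throughout. Let $C_{\rm fluid}$ be the LP value with one content per class, and put $M=\rho B^\star$.

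### C. Problem Formulation

For a process $Y$, write $\langle Y\rangle=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^TY(t)\,dt$. The *fluid gap* of a policy $\pi$ is
$$\Delta(\pi)=\Big\langle\sum_nS_n+cB\Big\rangle-\rho\,C_{\rm fluid}.$$
We seek the order of $\inf_{\pi\in\Pi_J}\Delta(\pi)$. Below, $C$ and $\delta$ denote positive constants that may change from line to line. They do not depend on $\rho$, $J$ or the policy.

## IV. Lower Bounds

In this section, we reduce the problem to tracking an uncontrolled process, and then bound the tracking error by duality.

### A. Reduction to Tracking

Give each content a *shadow* $\hat S_n$ that uses the same clocks and the action $\hat A_n=\mathbb 1\{\hat S_n>R_n\}$. The shadows are independent finite Markov chains, each with one recurrent class. They start empty in this section and in stationarity in Section V. Their demand for slots is
$$X(t)=\sum_n\hat A_n(t),$$
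which has stationary mean $M$. Define the tracking error $D=\langle|B-X|\rangle$.

**Proposition 1.** *Every policy satisfies $D\le C\Delta(\pi)$. A policy that always caches $\min(B,X)$ of the contents with $\hat A_n=1$, and no others, satisfies $\Delta(\pi)\le CD$.*

### B. A Duality Inequality

A test function that changes little from one frame to the next is nearly blind to leases, because each purchase cancels against its own expiry. Such a function can still correlate with the jumps of $X$.

**Proposition 2.** *There are a constant $\nu>0$ and, on an extension of the probability space, independent Poisson processes $Y^\pm$ of rate $\rho\nu$ with the following property. For each $T$, let $F_T$ be a random $\beta$-Lipschitz function that vanishes outside $(0,T)$ and satisfies $|F_T|\le w$ and $F_T(t)-F_T(t+1)\le\alpha$. Then*
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int F_T\,d(Y^+-Y^-)\le\alpha(M+D)+\beta D+Cw\sqrt\rho.\tag{2}$$
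*If $\pi\in\Pi_J$ and $F_T$ vanishes at all multiples of $1/J$, the first term on the right can be dropped. If $B\ge X$ always, the Lipschitz condition can be weakened to $F_T(t')-F_T(t)\le\beta(t'-t)$ for $t<t'$.*

The function $F_T$ may depend on the future.

### C. Limits of Resizing

**Theorem 1.** *For all sufficiently large $\rho$, every $J\in\{1,2,\dots,\infty\}$ and every $\pi\in\Pi_J$,*
$$\Delta(\pi)\ge\delta\big(\sqrt{\rho/J}+\log\rho\big).$$

**Theorem 2.** *For all sufficiently large $\rho$, every $\pi\in\Pi_\infty$ that always uses the actions $A_n=\mathbb 1\{S_n>R_n\}$ satisfies $\Delta(\pi)\ge\delta\log^{3/2}\rho$.*

*Proof Outline:* Plot each jump of $X$ by its phase and its frame number. Locally, the upward and downward jumps resemble two independent random point sets in the plane. A certificate that these sets are hard to match gives a test function for (2). Euclidean matching yields $\log\rho$. When $B\ge X$, only one-sided conditions are needed, and up-right matching yields $\log^{3/2}\rho$. The proofs are in Appendix A.

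**Remark 1.** *Theorem 2 covers the policy that follows the fluid thresholds and buys a slot whenever it needs one and none is free.*

## V. An Order-Optimal Leasing Policy

We first construct a policy in $\Pi_\infty$. Delaying its purchases gives the policy for finite $J$.

### A. Algorithm Description

**Forecasts.** Let $\mathcal F_i$ be the history of the shadows up to integer time $i$. For $\theta\in(0,1]$, set
$$h_i(\theta)=\sum_{j\ge i}\frac{d}{dt}\mathbb E[X(t)\mid\mathcal F_i]\Big|_{t=j+\theta}.$$
The series converges geometrically, and $\int_0^1h_i=M-X(i)$. The *innovation* of frame $i$ is the signed measure
$$\zeta_i(d\theta)=dX(i-1+\theta)+\big(h_i(\theta)-h_{i-1}(\theta)\big)\,d\theta$$
on $(0,1]$. We write $\zeta_i(\varphi)=\int\varphi\,d\zeta_i$.

**The Purchase Profile.** Let $L=\lfloor\log_2\rho\rfloor$ and $\varepsilon=1/(400\sqrt L)$. A dyadic interval $I\subseteq(0,1]$ has *level* $k$ if $|I|=2^{-k}$.

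For each $I$ of level below $L$, consider the functions supported on $I$ that are affine on each half of $I$ and orthogonal to $1$ and $\theta$. For $I=(0,1]$, require only orthogonality to $1$. Let $\Phi_I$ be a basis of this space that is orthonormal for the uniform probability measure on $I$. It has at most three elements.

The supremum of any function in this space is at most three times its root mean square on $I$. Together with the constant function, these bases form an orthogonal basis of the functions that are affine on each level-$L$ interval.

The policy maintains coefficients $z_\varphi$ and the profile
$$q=1+\sum_I\sum_{\varphi\in\Phi_I}z_\varphi\varphi .$$
Here $Mq$ is the planned density of purchases over a frame. Let $m_I$ be the mean of $q$ on $I$. It depends only on the coefficients of strict ancestors of $I$. The policy enforces
$$|z_\varphi|\le\varepsilon m_I\qquad(\varphi\in\Phi_I).\tag{3}$$

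**The Update Rule.** Given $v,r>0$ and $y\in\mathbb R$, let $s=12\sqrt v$ and let $\tilde y$ be $y$ clipped to $[-r,r]$. Define $\Gamma_v(y,r)$ as the unique $z\in[-r,r]$ with
$$z+s^2\Big(\frac1{r-z+s}-\frac1{r+z+s}\Big)=\tilde y.\tag{4}$$
It exists because the left side is odd, increasing, and at least $r$ at $z=r$. At level $k$ we use $v_k=C_12^k/\rho$, where the constant $C_1$ is fixed in Appendix B.

**Purchases.** Let $q_i$ be the profile at time $i$. Define tentative cumulative purchases by $\tilde P(0)=0$ and
$$\tilde P(i+\theta)=\tilde P(i)+\int_0^\theta(Mq_i-h_i)+X(i+\theta)-X(i).\tag{5}$$
Since $\tilde P$ can decrease, actual purchases follow the running maximum $P_i^*(t)=\sup_{i-1\le t'\le t}\tilde P(t')$.

**Algorithm 1: Balanced Leasing**

1. Start with all $z_\varphi=0$, and buy nothing during $[0,1]$.
2. At each integer time $i\ge1$, visit the levels $k=0,\dots,L-1$ in order. For each $I$ of level $k$ and each $\varphi\in\Phi_I$, set
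$$z_\varphi\leftarrow\Gamma_{v_k}\Big(z_\varphi+\frac{\zeta_i(\varphi)}{M|I|},\ \varepsilon m_I\Big),$$
where $m_I$ is computed from the updated ancestors.
3. For $t\in(i,i+1]$, buy slots so that $P(t)-P(i)=\lfloor P_i^*(t)\rfloor-\lfloor P_i^*(i)\rfloor$.
4. At all times, cache $\min(B,X)$ of the contents with $\hat A_n=1$.

For finite $J$, draw $\tau$ uniformly from $[0,1/J)$ once, and replace $P(t)$ by $P(\lfloor Jt\rfloor/J-\tau)$.

### B. The Fluid Gap

**Theorem 3.** *For $\rho\ge2$ and every $J\in\{1,2,\dots,\infty\}$, Balanced Leasing has fluid gap at most $C(\sqrt{\rho/J}+\log\rho)$. Hence, uniformly in $J$ as $\rho\to\infty$,*
$$\inf_{\pi\in\Pi_J}\Delta(\pi)=\Theta\big(\sqrt{\rho/J}+\log\rho\big).$$

*Proof Outline:* Under (3), the local density changes by a factor $1\pm O(\varepsilon)$ per level. The first-order changes cancel between siblings, so $\varepsilon$ can be as large as order $L^{-1/2}$. Enforcing (3) at one level causes a tracking error of order $1/\varepsilon$. The errors of the $L$ levels add in squares, which gives $\sqrt L/\varepsilon=O(L)$. The proof is in Appendix B.

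**Remark 2.** *Any fixed number of start times per frame leaves a gap of order $\sqrt\rho$. Order $\rho/\log^2\rho$ start times are necessary and sufficient to reach the logarithmic floor.*

## VI. Conclusion

For replicated catalogs with constant known rates and bounded queues, we showed under Assumption 1 that whole-frame leases cost $\Theta(\sqrt{\rho/J}+\log\rho)$ above the fluid bound. The square-root term comes from synchronizing the leases, and the logarithmic term comes from their fixed duration. We did not optimize the constants or prove a matching upper bound for Theorem 2. Unknown and time-varying rates also remain open.

## Appendix A: Proofs of the Lower Bounds

**Proof of Proposition 1:** A content can separate from its shadow only while $A_n\ne\hat A_n$, and then at rate at most $\mu_nS_{\max}$. They agree again after $S_{\max}$ consecutive arrival rings with no delivery ring, whatever the actions. The mean wait for this pattern is bounded from any stopping time. Therefore
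$$\mathbb E\int_0^T\mathbb 1\{S_n\ne\hat S_n\}\,dt\le C+C\,\mathbb E\int_0^T\mathbb 1\{S_n=\hat S_n,\ A_n\ne\hat A_n\}\,dt.\tag{6}$$

For the first claim, take horizons along which the time average of $\mathbb E|B-X|$ tends to $D$ and the expected state-action frequencies of every content converge. Each limit satisfies (1), since the upward and downward crossings of a level differ by at most one. Let $e_n\ge0$ be the excess of its objective over the LP optimum.

The feasible set is a polytope with a unique optimal vertex, so the limit is within distance $Ce_n$ of that vertex. Thus $A_n\ne\mathbb 1\{S_n>R_n\}$ has limiting frequency at most $Ce_n$. By (6), so does $A_n\ne\hat A_n$.

Along these horizons, $\Delta(\pi)$ is at least $\sum_ne_n$ plus $c$ times the upper limiting average of $B-\sum_nA_n$. The claim follows from
$$|B-X|\le\Big(B-\sum_nA_n\Big)+\sum_n\mathbb 1\{A_n\ne\hat A_n\}.$$

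For the second claim, exactly $(X-B)^+$ contents have $A_n\ne\hat A_n$. Moreover,
$$\sum_nS_n+cB\le\sum_n\hat S_n+cX+S_{\max}\sum_n\mathbb 1\{S_n\ne\hat S_n\}+c|B-X|.$$
The first two terms on the right average to $\rho C_{\rm fluid}$. By (6), the others average to at most $CD$. □

**Proof of Proposition 2:** Assume $D<\infty$. Let $\Lambda^\pm(t)$ be the intensities of the upward and downward jumps of $X$. Each is a sum of $\rho N$ independent bounded terms. Their stationary means are equal, say to $\rho\nu$, and $\nu>0$ by Assumption 1. Hence $\langle|\Lambda^\pm-\rho\nu|\rangle\le C\sqrt\rho$.

Thin each jump process when its intensity exceeds $\rho\nu$, and add points when it falls short. The resulting processes $Y^\pm$ have constant intensity $\rho\nu$ and no common jumps. By Watanabe's characterization [17], they are independent Poisson processes. At most $C\sqrt\rho$ points are changed per unit time on average. So replacing $d(Y^+-Y^-)$ by $dX$ in (2) costs at most $Cw\sqrt\rho$.

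With $F=F_T$, we have
$$\int F\,dX=\int\big(F(t)-F(t+1)\big)\,dP(t)+\int F\,d(X-B).$$
The first term is at most $\alpha P(T)\le\alpha\int_0^{T+1}B\,dt$, and $\langle B\rangle\le M+D$. This term is zero if $\pi\in\Pi_J$ and $F$ vanishes on the grid.

For the second term, decompose the integer step function $B-X$ on $[0,T)$ by level sets. This writes it as a signed sum of indicators of intervals $[t,t')$ of total length $\int_0^T|B-X|\,dt$. A positive interval contributes $F(t')-F(t)$, and a negative interval contributes the opposite. The sum is at most $\beta\int_0^T|B-X|\,dt$. If $B\ge X$, there are no negative intervals and the one-sided condition suffices. Taking expectations and dividing by $T$ proves (2). □

We use two published results about two independent samples of $\sigma$ uniform points in the unit square.

- The shortest perfect matching between the samples has expected total length $\Omega(\sqrt{\sigma\log\sigma})$ [12].
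- If a point of the first sample may be matched only to a point of the second that lies above it and to its right, a maximum matching leaves $\Omega(\sqrt\sigma\log^{3/4}\sigma)$ points unmatched in expectation [13].

**Lemma 1.** *Let $V^\pm$ be independent Poisson processes of sufficiently large intensity $\sigma$ on $[-1,2]^2$, and let $\gamma\in\{1/2,3/4\}$. There is a random function $f$ on this square that vanishes on the boundary and satisfies $|f|\le1$,*
$$\mathbb E\int f\,d(V^+-V^-)\ge\delta\sqrt\sigma\log^\gamma\sigma,$$
*and, for $x<x'$ and $y<y'$,*
$$f(x',y)-f(x,y)\le2(x'-x),\qquad f(x,y)-f(x,y')\le2(y'-y).$$
*If $\gamma=1/2$, then $f$ is also $2$-Lipschitz in $x$.*

*Proof.* Consider first two samples of $\lfloor\sigma\rfloor$ points in $[0,1]^2$. For $\gamma=1/2$, Kantorovich–Rubinstein duality and [12] give a $1$-Lipschitz function $f_0$ with the required expected pairing. Subtracting a constant makes $|f_0|\le1$.

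For $\gamma=3/4$, the defect form of Hall's theorem gives a set, closed upward and to the right, in which the first sample exceeds the second by the number of its unmatched points. Apply [13] after reflecting $x$. The indicator $f_0$ of the resulting set has the required expected pairing, and is nonincreasing in $x$ and nondecreasing in $y$.

Passing to Poisson samples changes $O(\sqrt\sigma)$ points in expectation, so both bounds persist. Extend $f_0$ to $[-1,2]^2$ by clipping its arguments to $[0,1]$. Multiply it by $\chi(x)\chi(y)$, where $\chi(x)=\min(1,x+1,2-x)$. The product has the stated slopes. Points outside $[0,1]^2$ are independent of it and contribute zero in expectation. □

**Proof of Theorems 1 and 2:** By Proposition 1, it suffices to bound $D$ from below.

*The logarithmic terms.* Take $\gamma=1/2$ for Theorem 1 and $\gamma=3/4$ for Theorem 2. In the latter case each content equals its shadow, so $B\ge X$. For a small constant $\kappa>0$, set
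$$H=\lceil\rho^{1/4}\rceil,\qquad\eta=\kappa\rho^{-1}\log^{2\gamma}\rho,\qquad w=H\eta.$$

Write a time as $i+\theta$ with $i$ an integer and $0\le\theta<1$. Send each point of $Y^+$ to $(\theta,i-U)$ and each point of $Y^-$ to $(\theta,i+U)$, using independent uniform marks $U\in[0,1]$. On $[0,1]\times[1,T-2]$, the images are independent Poisson processes of intensity $\rho\nu$.

Pack this rectangle with tiles of width $3w$ and height $3H$. For large $\rho$ and $T$, at least $T/(10wH)$ tiles fit. Rescale each tile to $[-1,2]^2$ and apply Lemma 1 with $\sigma=\rho\nu wH$, which is at least $\sqrt\rho$ for large $\rho$. Let $\bar f$ be $w$ times the resulting function on each tile, and zero elsewhere. Define
$$F_T(i+\theta)=\bar f(\theta,i).$$

Proposition 2 applies with $\alpha=2\eta$ and $\beta=2$. Removing the marks decreases the signed contribution of any point by at most $2\eta$; this is why the two signs were shifted in opposite directions. So (2) gives
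$$\delta\sqrt{\rho\nu\eta}\,\log^\gamma\rho-4\eta\rho\nu\le2\eta(M+D)+2D+Cw\sqrt\rho.$$
Since $\eta\to0$ and $w\sqrt\rho\to0$, for large $\rho$ we obtain
$$3D\ge(\delta\sqrt\kappa-C\kappa)\log^{2\gamma}\rho-1,$$
where $\delta$ and $C$ do not depend on $\kappa$. Choosing $\kappa$ small proves Theorem 2 and the logarithmic bound in Theorem 1.

*The square-root term.* Let $J<\infty$ and $\ell=1/(J_0J)$, where $J_0$ is a large integer constant. If $\rho\ell<1$, then $\sqrt{\rho/J}\le\sqrt{J_0}$ and the logarithmic bound suffices.

Otherwise, split time into cells of length $\ell$ and place a tent function of slope one on each cell. Its integral against $Y^+-Y^-$ is centered and has variance $\rho\nu\ell^3/6$. Since $\rho\ell\ge1$, its fourth moment is at most $C$ times the squared variance. By Hölder's inequality, its mean absolute value is at least $\delta\sqrt{\rho\ell^3}$.

Let $F_T$ be the sum of the tents inside $[0,T]$, each multiplied by the sign of its integral. It vanishes on the grid, so (2) gives
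$$D\ge\delta\sqrt{\rho\ell}-C\ell\sqrt\rho.$$
For large $J_0$, the second term is at most half of the first. Averaging this bound with the logarithmic one proves Theorem 1. □

## Appendix B: Proof of Theorem 3

We first prove four lemmas. We then bound the error of the tentative lease, the error of the running maximum, and the effect of finite $J$.

**Lemma 2.** *The measure $\zeta_i$ has total mass zero. If $|\varphi|\le3$ and $\varphi$ is supported on a dyadic interval $I$ of level at most $L$, then*
$$\mathbb E[\zeta_i(\varphi)\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\zeta_i(\varphi)^4\mid\mathcal F_{i-1}]\le C(\rho|I|)^2.$$

*Proof.* The total mass is zero because $\int h_i=M-X(i)$. Given $\mathcal F_{i-1}$, the mean density of $dX(i-1+\theta)$ is the first term of the series for $h_{i-1}$. The mean of $h_i$ is the rest of that series. This proves the centering, and the same argument applies to each content separately.

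Thus $\zeta_i(\varphi)$ is a sum of $\rho N$ conditionally independent centered terms. Each is bounded in absolute value by $C|I|$ plus three times the number of that content's clock rings during $i-1+I$. Its second and fourth moments are therefore at most $C|I|$. The sum has fourth moment at most $C(\rho|I|)^2+C\rho|I|$, and $\rho|I|\ge1$. □

**Lemma 3.** *Under (3), $q>0$, and the average of $m_I^{-2}$ over the intervals of any level $k\le L$ is at most $2$.*

*Proof.* On $I$, the constant $1$ and the terms of the strict ancestors sum to an affine function with mean $m_I$. Let $d_I$ be its largest deviation from $m_I$. We show by induction that $m_I>0$ and $d_I\le20\varepsilon m_I$. At the root, $m_I=1$ and $d_I=0$.

The terms of $\Phi_I$ add at most $9\varepsilon m_I$ in absolute value. For a child $I'$, both $|m_{I'}-m_I|$ and $d_{I'}$ are therefore at most
$$d_I/2+9\varepsilon m_I\le19\varepsilon m_I.$$
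Since $19\le20(1-19\varepsilon)$, the induction continues. At level $L$ it gives $q>0$.

The two children have means $(1\pm x)m_I$ with $|x|\le19\varepsilon$. The average of $(1+x)^{-2}$ and $(1-x)^{-2}$ is at most $1+4x^2$. Each level average is thus at most $\exp(4\cdot19^2\varepsilon^2L)\le2$. □

The next lemma bounds the effort needed to keep a martingale inside a moving interval.

**Lemma 4.** *Let $r_i=r_{i-1}+\eta_i+\omega_i$ be positive and uniformly bounded, and let $\xi_i,\eta_i,\omega_i$ be adapted. Suppose that both $\eta_i\pm\xi_i$ have conditional mean zero and conditional fourth moment at most $v^2$. Set $z_0=0$ and*
$$y_i=z_{i-1}+\xi_i,\qquad z_i=\Gamma_v(y_i,r_i),\qquad u_i=y_i-z_i.$$
*Then, with a remainder bounded independently of $T$,*
$$\sum_{i=1}^T\mathbb Eu_i^2\le\sum_{i=1}^T\mathbb E\Big[\frac{2(144v)^2}{r_{i-1}^2}+48\,\omega_i^2\Big]+O(1).$$

*Proof.* Recall that $s^2=144v$. Let $\psi(d)=-\log(d+s)$ for $d\ge0$, and extend $\psi$ to $d<0$ by its quadratic Taylor polynomial at zero. Then $\psi''(d)=(d^++s)^{-2}$. Define
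$$\Psi(z,r)=s^2\big[\psi(r-z)+\psi(r+z)\big].$$
This function is even and convex in $z$, and $\Psi_{zz}\ge1$ for $|z|\ge r$.

Put $g_i=\Psi_z(z_i,r_i)$. Equation (4) says that $g_i=\tilde y_i-z_i$. Strong convexity between $y_i$ and $\tilde y_i$, and convexity between $\tilde y_i$ and $z_i$, give
$$\Psi(y_i,r_i)-\Psi(z_i,r_i)\ge\tfrac12(y_i-\tilde y_i)^2+g_i^2.\tag{7}$$

Next we bound the increase from $(z_{i-1},r_{i-1})$ to $(y_i,r_i)$. Each argument $d=r_{i-1}\pm z_{i-1}\ge0$ of $\psi$ moves by $\chi+\omega_i$, where $\chi=\eta_i\pm\xi_i$. The remainder after the linear Taylor term is at most
$$\frac{2\omega_i^2}{s^2}+\frac{8\chi^2}{(d+s)^2}+\frac{32\chi^4}{s^2(d+s)^2}.$$
Indeed, if $|\omega_i|\ge|\chi|$, the bound $\psi''\le s^{-2}$ gives the first term. If $|\omega_i|<|\chi|\le(d+s)/4$, then $\psi''\le4(d+s)^{-2}$ along the move, which gives the second. In the remaining case, $\psi''\le s^{-2}$ gives the third.

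The last two terms together have conditional mean at most $9v/(d+s)^2$. Let
$$G=\frac{s^2}{r_{i-1}-|z_{i-1}|+s}\le|g_{i-1}|+\frac{s^2}{r_{i-1}}.$$
The linear terms in $\chi$ have mean zero. So the expected increase of $\Psi$ is at most
$$\mathbb E\big[2G|\omega_i|+4\omega_i^2+G^2/8\big]\le\mathbb E\big[G^2/4+12\omega_i^2\big]\le\mathbb E\Big[\frac{g_{i-1}^2}2+\frac{s^4}{2r_{i-1}^2}+12\omega_i^2\Big].$$

Combine this with (7) and sum over $i$. Since $\Psi(z_i,r_i)$ is bounded and $g_0=0$,
$$\sum_{i=1}^T\mathbb E\big[(y_i-\tilde y_i)^2+g_i^2\big]\le\sum_{i=1}^T\mathbb E\big[s^4r_{i-1}^{-2}+24\omega_i^2\big]+O(1).$$
Finally, $u_i=(y_i-\tilde y_i)+g_i$. □

**Lemma 5.** *For any coefficients $u_\varphi$, put $|u_I|^2=\sum_{\varphi\in\Phi_I}u_\varphi^2$ and $U_I(\theta)=\sum_{\varphi\in\Phi_I}u_\varphi\int_0^\theta\varphi$. Then*
$$\int_0^1\Big(\sum_IU_I\Big)^2\le27\sum_I|I|^3|u_I|^2.$$

*Proof.* The function $U_I$ vanishes outside $I$, is $3|u_I|$-Lipschitz, and is bounded by $3|I||u_I|$. Unless $I$ is the root, it has integral zero, because $\Phi_I$ is orthogonal to $\theta$.

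Put $a_I=|I|^{3/2}|u_I|$, so that $\int U_I^2\le9a_I^2$. Let $I'\subset I$ lie $j\ge1$ levels below $I$. Subtracting a constant from $U_I$ on $I'$ gives
$$\Big|\int U_IU_{I'}\Big|\le9|I'|^3|u_I||u_{I'}|=9\cdot2^{-3j/2}a_Ia_{I'}.$$
By Cauchy–Schwarz, the sum of $a_Ia_{I'}$ over all such pairs is at most $2^{j/2}\sum_Ia_I^2$. The total is therefore at most $9(1+2\sum_{j\ge1}2^{-j})\sum_Ia_I^2$. □

**The Error of the Tentative Lease.** Fix $I$ of level $k$ and $\varphi\in\Phi_I$. Let $\xi_{\varphi,i}=\zeta_i(\varphi)/(M|I|)$, and define $u_{\varphi,i}$ so that $z_\varphi$ changes by $\xi_{\varphi,i}-u_{\varphi,i}$ at time $i$.

We apply Lemma 4 with $r_i=\varepsilon m_I$, which is positive and bounded by Lemma 3. The mean $m_I$ is affine in the ancestors' coefficients, with weights of absolute value at most $3$. Let $\eta_i$ be the part of the change in $r_i$ due to the ancestors' $\xi$ terms, and $\omega_i$ the part due to their $u$ terms.

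By Lemma 2, each $\xi$ term of level $k'$ has conditional $L^4$ norm at most $C\sqrt{2^{k'}/\rho}$. These bounds sum geometrically over $k'\le k$. The moment hypothesis of Lemma 4 thus holds with $v_k=C_12^k/\rho$ for a sufficiently large constant $C_1$, which we now fix. Also,
$$|\omega_i|\le6\varepsilon\sum_{I'\supsetneq I}|u_{I',i}|.$$

Let $b_k^2$ be the upper long-run average over $i$ of the mean of $\mathbb E|u_{I,i}|^2/v_k^2$ over level $k$. We have $\sum_{k'<k}v_{k'}\le v_k$ and $|\Phi_I|\le3$. Lemmas 3 and 4 and Minkowski's inequality then give
$$b_k^2\le C\varepsilon^{-2}+3\cdot48\cdot36\,\varepsilon^2\max_{k'<k}b_{k'}^2.$$
The coefficient of the maximum is below $1/2$. By induction, $b_k^2\le2C\varepsilon^{-2}$ for all $k<L$.

Let $\tilde B(t)=\tilde P(t)-\tilde P(t-1)$. Equation (5) gives $\tilde B(i)=X(i)$ for $i\ge1$, and hence
$$\tilde B(i+\theta)-X(i+\theta)=M\int_0^\theta(q_i-q_{i-1})-\zeta_i\big((0,\theta]\big)=-M\sum_IU_{I,i}(\theta)-\zeta_i(e_\theta).$$
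Here $e_\theta$ is $\mathbb 1_{(0,\theta]}$ minus its orthogonal projection onto the functions affine on each level-$L$ interval. The second equality uses that $\zeta_i$ has total mass zero.

The function $e_\theta$ is bounded by $3$ and supported on one interval of length less than $2/\rho$. So $\mathbb E|\zeta_i(e_\theta)|\le C$ by Lemma 2. By Lemma 5, the long-run mean square of the other term is at most
$$27M^2\sum_{k<L}4^{-k}v_k^2b_k^2\le CL\varepsilon^{-2}\le CL^2.$$
Therefore
$$\langle|\tilde B-X|\rangle\le CL.\tag{8}$$

**The Error of the Running Maximum.** Define
$$Q(t)=\sup_{t-2\le t'\le t}\tilde P(t')-\tilde P(t),\qquad Q_i'=\Big(\sup_{i-2\le t'\le i-1}\tilde P(t')-\tilde P(i)\Big)^+.$$
For $t\in(i,i+1]$ with $i\ge3$, the cache size is
$$B(t)=\lfloor P_i^*(t)\rfloor-\lfloor P_i^*(i)\rfloor+\lfloor P_{i-1}^*(i)\rfloor-\lfloor P_{i-1}^*(t-1)\rfloor.$$
We have $0\le P_i^*(t)-\tilde P(t)\le Q(t)$ and $0\le P_{i-1}^*(i)-P_i^*(i)\le Q_i'$. It follows that
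$$|B(t)-\tilde B(t)|\le2+Q(t)+Q(t-1)+Q_i'.\tag{9}$$

Write $q(i+\theta)=q_i(\theta)$ and $h(i+\theta)=h_i(\theta)$. Then $d\tilde P=Mq\,dt+dZ$, where $dZ=dX-h\,dt$. Let
$$W_\ell(t)=\sup_{t-\ell\le t'\le t}|Z(t)-Z(t')|.$$
We claim that
$$\mathbb EW_\ell(t)^4\le C(\rho\ell)^2\qquad(1/\rho\le\ell\le2).\tag{10}$$
The martingale part of $Z$ has quadratic variation at most the number of clock rings. It satisfies (10) by the Burkholder–Davis–Gundy inequality. The drift $\Lambda^+-\Lambda^--h$ is a sum of $\rho N$ independent bounded terms, which are centered by stationarity. Its absolute integral over the window has $L^4$ norm at most $C\ell\sqrt\rho$. This proves (10).

We use the inequality $(x-y)^+\le x^2/y$ for $x\ge0$ and $y>0$. Since $q$ is positive and integrates to one over each frame,
$$\mathbb EQ_i'\le\mathbb E(W_2(i)-M)^+\le C.$$

Let $m_k(t)$ be the mean of $q$ on the level-$k$ time interval immediately before the one containing $t$. If $2\cdot2^{-k}\le t-t'\le4\cdot2^{-k}$, then $(t',t]$ contains that interval. Splitting the supremum in $Q(t)$ by lag gives
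$$Q(t)\le W_{2\cdot2^{-L}}(t)+\sum_{k=1}^L\frac{W_{4\cdot2^{-k}}(t)^2}{M2^{-k}m_k(t)}.$$
By (10), the first term has bounded mean. By (10) and Cauchy–Schwarz, the $k$th summand has mean at most $C(\mathbb Em_k(t)^{-2})^{1/2}$. Its long-run time average is at most $C$, by Lemma 3 and Jensen's inequality. Hence $\langle Q\rangle\le CL$. Together with (8) and (9), this gives $D\le CL$ for $J=\infty$.

**Total Gap.** For finite $J$, the cache size at time $t$ is $B(t')$, where $t'=\lfloor Jt\rfloor/J-\tau$ and $B$ is the cache size just analyzed. Averaging over $\tau$ shows that the long-run mean of $|B(t')-X(t')|$ is at most $CL$.

The shadows are independent and stationary, and $0\le t-t'\le2/J$. Therefore $\mathbb E(X(t)-X(t'))^2\le C\rho/J$. The tracking error is thus at most $C(L+\sqrt{\rho/J})$, and Proposition 1 gives the upper bound. Theorem 1 gives the matching lower bound. □

## References

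[1] G. Xiong, S. Wang, G. Yan, and J. Li, "Reinforcement Learning for Dynamic Dimensioning of Cloud Caches: A Restless Bandit Approach," in *Proc. of IEEE INFOCOM*, 2022.

[2] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[3] D. Carra, G. Neglia, and P. Michiardi, "Elastic Provisioning of Cloud Caches: A Cost-Aware TTL Approach," *IEEE/ACM Transactions on Networking*, vol. 28, no. 3, pp. 1283–1296, 2020.

[4] A. Meyerson, "The Parking Permit Problem," in *Proc. of IEEE FOCS*, 2005.

[5] W. Wang, B. Li, and B. Liang, "To Reserve or Not to Reserve: Optimal Online Multi-Instance Acquisition in IaaS Clouds," in *Proc. of USENIX ICAC*, 2013.

[6] S. Borst, A. Mandelbaum, and M. I. Reiman, "Dimensioning Large Call Centers," *Operations Research*, vol. 52, no. 1, pp. 17–34, 2004.

[7] R. R. Weber and G. Weiss, "On an Index Policy for Restless Bandits," *Journal of Applied Probability*, vol. 27, pp. 637–648, 1990.

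[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless Bandits with Average Reward: Breaking the Uniform Global Attractor Assumption," in *Proc. of NeurIPS*, 2023.

[9] N. Gast, B. Gaujal, and C. Yan, "Exponential Convergence Rate for the Asymptotic Optimality of Whittle Index Policy," arXiv:2012.09064, 2020.

[10] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Achieving Exponential Asymptotic Optimality in Average-Reward Restless Bandits without Global Attractor Assumption," arXiv:2405.17882, 2024.

[11] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ Optimality Gap in Average-Reward Weakly-Coupled MDPs," arXiv:2609.38132, 2026.

[12] M. Ajtai, J. Komlós, and G. Tusnády, "On Optimal Matchings," *Combinatorica*, vol. 4, no. 4, pp. 259–264, 1984.

[13] P. W. Shor, "The Average-Case Analysis of Some On-Line Algorithms for Bin Packing," *Combinatorica*, vol. 6, no. 2, pp. 179–200, 1986.

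[14] Y. Kanoria, "Dynamic Spatial Matching," arXiv:2105.07329, 2021.

[15] B. K. Alpert, "A Class of Bases in $L^2$ for the Sparse Representation of Integral Operators," *SIAM Journal on Mathematical Analysis*, vol. 24, no. 1, pp. 246–262, 1993.

[16] M. I. Gordin, "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, vol. 10, pp. 1174–1176, 1969.

[17] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
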